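# An Arrow-Type Theorem for Unconditional Randomization Tests under Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairwise imputation-based randomization test (PIRT) of Zhong (2024) halves its significance level because its comparisons of assignments can form cycles. This paper shows that the cycles are needed for power against small spillovers. Consider a Bernoulli experiment on any network. Suppose that outcomes are independent given the assignment, and that spillovers change each outcome density by a factor within $1\pm\tau$. If $\tau$ is below a constant depending only on $\varepsilon$ and the treatment probability, every unconditional randomization test with acyclic comparisons has power below $\alpha+\varepsilon$, whatever the statistic and the sample size $N$. Higher power forces cycles with probability at least $\exp\{-C(1+N\tau^2)\}$ under some null, and this order is attained. In particular, the minimization-based PIRT, which was proposed to recover the nominal level, is inconsistent against small fixed spillovers for every statistic. For its version with $R$ Monte Carlo draws, I find the best detection boundary over all statistics, including the constant, for local spillovers on bounded-degree networks with $R\to\infty$ and $\log R=o(N^{1/4})$. The boundary has order $\sqrt{(\log R)/N}$, so more simulation makes it worse.

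## 1 Introduction

A randomization test ranks the assignments that could have been drawn and asks whether the realized one is near the top. When the hypothesis concerns spillovers, that ranking is hard to obtain. An experimenter who tests whether policing one street affects untreated streets never learns what would have happened on the treated streets without policing. Different assignments therefore reveal different parts of the population.

Zhong (2024) responds by comparing assignments two at a time, on the units that both reveal. The resulting PIRT needs no conditioning event. However, one assignment may beat a second, the second a third, and the third the first. The validity theorem accommodates such cycles by rejecting at $\alpha/2$. Zhong also proposes a minimization-based PIRT, which has no cycles and rejects at $\alpha$. He leaves the theory of power open, pointing to the near-minimax optimality of minimization-based $p$-values in regression (Wen, Wang and Wang, 2025).

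This paper asks whether a well-chosen statistic can remove the cycles and keep the power. I study Bernoulli designs with treatment probability $\pi$. Under the alternatives considered, outcomes are independent given the assignment, and their densities move by a factor within $1\pm\tau$. There are three main results.

1. If $\tau\le\pi^2$, every acyclic test has expected $p$-value at least $1/3$, on every network and at every sample size (Theorem 1).
2. For $\tau$ below a constant, power $\alpha+\varepsilon$ forces short cycles with null probability at least $\exp\{-C(1+N\tau^2)\}$ (Theorem 2). Hence a PIRT with nontrivial power at the rate $N^{-1/2}$ cannot have a uniform null $p$-value, even asymptotically and with random tie-breaking.
3. For local spillovers on bounded-degree networks, the minimization-based PIRT with $R$ draws has a sharp threshold when $R\to\infty$ and $\log R=o(N^{1/4})$. Its best attainable power passes from at most $\alpha$ to one as an explicit multiple of the information in the experiment crosses $\log R$ (Theorem 3).

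Two difficulties arise in the proofs. First, the statistic is arbitrary, so no expansion of it is available. I instead construct a single population with no spillovers that appears to favor each assignment over the next one around a cycle. The evidence for each comparison is placed on units that the other assignments treat, and so cannot see. Second, evidence planted for one comparison can disturb its neighbor, in a way that depends on an entire assignment vector. A coordinate-by-coordinate inequality shows that this disturbance can be repaired for any pattern of interference.

**Literature Review.** Three lines of work are closest. The first develops randomization tests under interference. Conditional randomization tests (CRTs) are due to Aronow (2012), Athey, Eckles and Imbens (2018), Basse, Feller and Toulis (2019), and Puelz et al. (2022). Liu, Shaikh and Zhong (2026) extend PIRT to monotone spillovers and retain the factor of two. Gao et al. (2026) establish an impossibility for specification testing against worst-case alternatives. The lower bounds here apply to ordinary alternatives that other valid tests detect easily.

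The second concerns pairwise and minimization-based inference (Barber et al., 2021; Guan, 2024; Wen, Wang and Wang, 2025). Barber et al. show that the factor of two for the jackknife+ is sharp by constructing one pathological algorithm. The present results concern every statistic that has power. Koning (2024) and Cha et al. (2026) also find that more permutations can reduce power, through multiple testing and discreteness, respectively. The mechanism in Theorem 3 is different. It is closer to the finding of Chatterjee and Diaconis (2018) that importance sampling needs a number of draws exponential in a relative entropy.

The third is social choice. Pairwise imputability plays the role of independence of irrelevant alternatives in Arrow (1951), and Theorem 2 is in the spirit of the quantitative Arrow theorems of Kalai (2002) and Mossel (2012). I do not use those theorems. The device of hiding a change of distribution in unobserved coordinates comes from the missing-data literature (Manski, 1989; Ma et al., 2024). The induction in Lemma A.1 resembles arguments for controlled random sources (Lichtenstein, Linial and Saks, 1989).

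Section 2 defines the tests and alternatives. Section 3 gives the impossibility results, Section 4 treats the minimization-based PIRT, and Section 5 concludes. Proofs are in Appendix A.

## 2 Setup and Null Hypothesis of Interest

There are $N$ units, with distances $G_{i,j}\ge0$ and $G_{i,i}=0$. Throughout, the design $P$ treats the units independently with probability $\pi\in(0,1)$. Let $U(d)$ be the set of units untreated under $d\in\{0,1\}^N$. For a radius $\epsilon_s\ge0$, the imputable units are
$$\mathbb I(d)=\{i: d_j=0\text{ whenever }G_{i,j}\le\epsilon_s\}\subseteq U(d).$$
Zhong's null hypothesis $H_0^{\epsilon_s}$ states that there is a vector $\theta\in\mathbb R^N$ with
$$Y_i(d)=\theta_i\qquad\text{for all }d\text{ and all }i\in\mathbb I(d).$$
Every $\theta$ is allowed. I write $(D,Y)$ for the observed assignment and outcomes, and $D',D_1,D_2,\dots$ for independent draws from $P$. In expressions about a single unit $i$, the symbols $D_i$ and $D_i'$ denote its treatment under $D$ and $D'$.

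### 2.1 Unconditional Tests and Cycles

**Definition 1 (Comparison rule).** A comparison rule is a measurable function $w(y,d,d')\in\{0,1\}$ that depends on $y$ only through the coordinates in $\mathbb I(d)$. When $w=1$, I say that $d$ *beats* $d'$. The rule is *pairwise* if it depends on $y$ only through $\mathbb I(d)\cap\mathbb I(d')$. Its $p$-value is
$$p_w=\Pr\{w(Y,D,D')=0\mid D,Y\}.$$

These are the $p$-values of Zhong's unconditional randomization tests (his Definition 6), computed from imputable outcomes.

**Definition 2 (Acyclic rule).** With $D_{\ell+1}=D_1$, let
$$c_\ell(\theta)=\Pr\{w(\theta,D_a,D_{a+1})=1\text{ for }a=1,\dots,\ell\}.$$
The rule is acyclic if $c_\ell(\theta)=0$ for all $\ell\ge1$ and all $\theta$.

Since $P$ has full support, this says that under each null the wins agree with some ranking of the assignments. The ranking may depend on unobserved outcomes.

Acyclic rules are valid at the nominal level. Indeed, if the set $A$ of assignments with $p_w\le\alpha$ is nonempty, some member beats no member of $A$. Its $p$-value is at least $P(A)$, so $P(A)\le\alpha$.

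A statistic $T(y,d,d')\in\mathbb R\cup\{\infty\}$ is *pairwise imputable* if it depends on $y$ only through $\mathbb I(d)\cap\mathbb I(d')$.

**Example 1 (PIRT).** Here $d$ beats $d'$ if $T(y,d,d')>T(y,d',d)$. This rule is pairwise and may have cycles.

**Example 2 (Minimization-based PIRT).** Let $m(y,d)=\min_{d''}T(y,d,d'')$, and let $d$ beat $d'$ if $m(y,d)>T(y,d',d)$. A win implies $m(\theta,d)>m(\theta,d')$, so the rule is acyclic.

**Example 3 (Least favorable imputation).** Take a score $s(\theta,d)$ of the complete outcome vector. Any rule that declares a win only when $s(\theta,d)>s(\theta,d')$ for all $\theta$ consistent with the data is acyclic.

### 2.2 Alternatives

For a function $h$ and a law $F$, write $(1+h)F$ for the measure with density $1+h$ with respect to $F$.

**Definition 3 (Spillovers of size $\tau$).** An alternative has size at most $\tau$ if there are laws $F_i$ on $\mathbb R$ and measurable functions $h_i(y;d)$, with $|h_i|\le\tau$ and $\int h_i(y;d)F_i(dy)=0$, such that the following holds. Given $D=d$, the outcomes of the units in $\mathbb I(d)$ are independent with laws $(1+h_i(\cdot;d))F_i$.

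Power averages over both the assignment and these outcomes. The dependence of $h_i$ on $d$ is unrestricted. The definition covers binary outcomes with probabilities bounded away from zero and one. It also covers small location shifts of logistic, Laplace and Student errors, whose log densities are Lipschitz. It does not cover Gaussian shifts, whose likelihood ratios are unbounded. I abbreviate $h_i(\cdot;d)$ to $h_i^d$ and write $F=\bigotimes_iF_i$.

**Running Example.** Streets come in $N/2$ adjacent pairs, $\pi=1/2$, and $\epsilon_s=0$. An untreated street records a crime with probability $(1+\tau)/2$ if its partner $j$ is treated, and $(1-\tau)/2$ otherwise. Thus $F_i$ is a fair coin and $h_i(y;d)=\tau(2y-1)(2d_j-1)$.

## 3 Power Requires Cycles

### 3.1 A Bound with Explicit Constants

**Theorem 1.** *Suppose $c_3(\theta)=0$ for every $\theta$. Consider any alternative of size at most $\pi^2$, or of size at most $\pi$ if $w$ is pairwise. For every $N$, every network and every $\alpha\in(0,1)$,*
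$$\mathbb E\,p_w\ge\frac13,\qquad\text{and hence}\qquad \Pr(p_w\le\alpha)\le\frac{2}{3(1-\alpha)}.$$

The pairwise case shows the idea. Draw three assignments. On the units untreated under the first two and treated under the third, plant the spillover pattern of the first assignment, magnified by $1/\pi$. Do the same around the triangle. Each comparison now sees exactly the alternative distribution, although the population has no spillovers. At most two of the three comparisons can be won.

**Running Example Continued.** Suppose that treating a street raises its partner's crime probability from $37.5\%$ to $62.5\%$. The minimization-based PIRT then has expected $p$-value at least $1/3$, for any statistic and any number of streets. For acyclic pairwise rules, the same is true of an increase from $25\%$ to $75\%$.

### 3.2 The General Lower Bound

Longer cycles bring the bound on power down to the level of the test.

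**Theorem 2.** *For every $\pi,\varepsilon\in(0,1)$ there are positive constants $\tau_0,C,k$, depending only on $(\pi,\varepsilon)$, with the following property. Take any $N$, network, radius $\epsilon_s\ge0$, comparison rule $w$ and $\alpha\in(0,1)$. Suppose that*
$$\Pr(p_w\le\alpha)\ge\alpha+\varepsilon$$
*under some alternative of size at most $\tau\le\tau_0$. Then there are $\theta\in\mathbb R^N$ and $3\le\ell\le k$ with*
$$c_\ell(\theta)\ge\exp\{-C(1+N\tau^2)\}.$$
*In particular, every acyclic rule has power below $\alpha+\varepsilon$ against every alternative of size at most $\tau_0$.*

The rule may be designed with full knowledge of the alternative. The constants produced by the proof are far from practical values, unlike those in Theorem 1.

Cycles show up in the null distribution of the $p$-value. To remove the effect of discreteness, break ties with an independent uniform variable $\omega$, as Zhong suggests:
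$$p^{\rm rand}=\Pr\{T(Y,D',D)>T(Y,D,D')\mid D,Y\}+\omega\Pr\{T(Y,D',D)=T(Y,D,D')\mid D,Y\}.$$
For a Fisher test of a sharp null, this construction gives an exactly uniform $p$-value.

**Corollary 1.** *Suppose $\Pr(p^{\rm rand}\le\alpha)\ge\alpha+\varepsilon$ under an alternative of size at most $\tau\le\tau_0$. Then there are a null population $\theta$ and levels $t_1,t_2$ with*
$$\Pr\nolimits_\theta(p^{\rm rand}\le t_1)\ge t_1+\kappa,\qquad \Pr\nolimits_\theta(p^{\rm rand}\le t_2)\le t_2-\kappa,$$
*where $\kappa=\exp\{-C'(1+N\tau^2)\}$ and $C'$ depends only on $(\pi,\varepsilon)$.*

When $\tau=O(N^{-1/2})$, the error $\kappa$ is bounded away from zero. Every statistic with power at that rate is therefore miscalibrated under some null. The corollary does not locate $t_1$, and it does not assert over-rejection at a particular level such as $5\%$.

### 3.3 Sharpness

The matching results use the following class of alternatives.

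**Assumption 1 (Local spillovers).** The radius is $\epsilon_s=0$, and the constants $\pi$, $\Delta$ and $c_0>0$ are fixed. For each $N$, the alternative has size at most $\tau$, and there is a graph of maximum degree at most $\Delta$ such that $h_i(y;d)$ depends on $d$ only through the neighbors $j\ne i$ of $i$. Moreover, $\mathbb E\,h_i(y;D)=0$ for every $y$, and
$$\mathcal I:=\sum_i\mathbb E\int h_i(y;D)^2F_i(dy)\ge c_0N\tau^2 .$$

The centering condition says that $F_i$ is the average law of the untreated outcome.

**Proposition 1.** *Under Assumption 1, the following hold, with constants $c,C>0$ depending only on $(\pi,\Delta,c_0)$.*

*(a) Some PIRT has $\mathbb E\,p_w\le C/(N\tau^2)$, and $c_\ell(\theta)\le e^{-cN\tau^2}$ for all $\theta$ and $\ell\ge3$.*

*(b) If $\tau$ is fixed and $\tau>4\pi/\{c_0(1-\pi)^2\}$, some acyclic pairwise rule has $\mathbb E\,p_w\to0$ as $N\to\infty$.*

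Part (a) shows that the exponent $N\tau^2$ in Theorem 2 has the right order. It also shows that PIRT at level $\alpha/2$ is consistent as soon as $N\tau^2\to\infty$.

Part (b) shows that the range $\tau\le\pi$ for pairwise rules in Theorem 1 has the right order as $\pi\to0$. To see this, take degree about $1/\pi$ and let binary outcomes respond to having a treated neighbor. Then $c_0$ is an absolute constant.

**Comparison to the CRTs.** A CRT ranks assignments only within a conditioning event, and it escapes these bounds. In the running example, one can condition on the treatments of one street per pair and rerandomize their partners. The impossibility concerns the combination of an unconditional reference distribution, a ranking, and power against small spillovers.

## 4 The Minimization-Based PIRT

Theorems 1 and 2 apply directly to the exact minimum in Example 2. Zhong's algorithm replaces it with a minimum over $R$ draws:
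$$\hat p_R=\frac{1+\#\{r\le R:\ T(Y,D_r,D)\ge\min_{s\le R}T(Y,D,D_s)\}}{1+R}.$$

This $p$-value is valid for every $R$, by the argument used for the jackknife-minmax and by Wen, Wang and Wang (2025). Put $D_0=D$. Under the null, the scores $m_a=\min_{b\ne a}T(\theta,D_a,D_b)$ are exchangeable, and $\hat p_R\ge\#\{a:m_a\ge m_0\}/(R+1)$.

**Corollary 2.** *For every $\pi,\varepsilon\in(0,1)$ there are positive constants $\tau_1,c,R_0$ with the following property. On any network and for any pairwise imputable statistic, $\Pr(\hat p_R\le\alpha)\le\alpha+\varepsilon$ whenever $R\ge R_0$ and the alternative has size at most*
$$\min\Big\{\tau_1,\ c\sqrt{(\log R)/N}\Big\}.$$

For local spillovers, the constant can be found exactly.

**Theorem 3.** *Let Assumption 1 hold and fix $\alpha\in(0,1)$. Let $N,R\to\infty$ with $\log R=o(N^{1/4})$. Define*
$$\Lambda=\frac{(1-\pi)^2(1+\pi)}{2\pi}\,\mathcal I,$$
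*and suppose $\Lambda/\log R\to\lambda\in(0,\infty)$.*

*(a) If $\lambda>1$, then $\Pr(\hat p_R\le\alpha)\to1$ for the statistic*
$$T^*(y,d,d')=\sum_i(1-d_i)(1-d_i')\{h_i(y_i;d)-\pi h_i(y_i;d')\}.$$

*(b) If $\lambda<1$, then $\limsup\Pr(\hat p_R\le\alpha)\le\alpha$ for every sequence of pairwise imputable statistics.*

The statistic $T^*$ uses the second assignment for more than selecting units. It subtracts that assignment's spillover score with weight $\pi$.

**Running Example Continued.** Here $\mathcal I=N\tau^2$ and $\Lambda=3N\tau^2/8$. The best detection boundary is therefore
$$\tau\sim\sqrt{\frac{8\log R}{3N}}.$$
In the regime of Theorem 3, squaring the number of Monte Carlo draws doubles the number of streets required.

## 5 Conclusion

In Bernoulli experiments, an unconditional randomization test with power against the small spillovers of Definition 3 must have cyclic comparisons. The factor of two in PIRT therefore cannot be removed by making the comparisons acyclic, whether through the statistic, minimization or least favorable imputation, without losing that power. For the minimization-based test, the number of draws should be kept moderate. Approximating the exact minimum more closely is unnecessary for validity and eventually destroys power.

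The proofs use the fact that every unit can be treated independently. They do not cover designs in which most units are ineligible for treatment, such as the Bogotá experiment in Zhong (2024). The extension to those designs, and the best constants in Theorem 2, remain open.

## Appendix A. Proof of the Theorems

Two published inequalities are used.

- **Bounded differences** (McDiarmid, 1989). If $W$ is a function of $n$ independent variables and changes by at most $b$ when one of them changes, then $\log\mathbb E e^{tW}\le t\,\mathbb EW+t^2nb^2/8$.
- **Cumulants** (Féray, Méliot and Nikeghbali, 2016, Chapter 9). If $W$ is a sum of $n$ variables bounded by $b$, with a dependency graph of maximum degree $\Delta'$, then its $r$th cumulant is at most $2^{r-1}r^{r-2}n(\Delta'+1)^{r-1}b^r$ in absolute value.

### A.1 Two Lemmas

The first lemma says that a random set of free coordinates can offset a perturbation of the others, even when the perturbation depends on which coordinates are free.

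**Lemma A.1 (Completion).** *Let a finite-valued random element $\zeta$ determine independent labels $\xi_1,\dots,\xi_n$, with $\Pr(\xi_i=t)=q_t$ for $t=0,\dots,s$ and $q_0>0$. Call $i$ free if $\xi_i=0$. Given $\zeta$, let the non-free coordinates $Z_i$ be independent. The law of $Z_i$ may depend on $\zeta$ but lies in a fixed finite family $\mathcal M_{i,\xi_i}$.*

*Let $\nu_i,\kappa_i$ be laws. Suppose that, for every $i$ and every choice of $\mu_t\in\mathcal M_{i,t}$,*
$$\varrho=\Big(\nu_i-\sum_{t\ge1}q_t\mu_t\Big)\Big/q_0$$
*is a probability law with $q_0\,\mathrm{KL}(\varrho\|\kappa_i)\le c$. Then, for every bounded measurable $\varphi$,*
$$\mathbb E\log\int e^{\varphi(Z)}\prod_{i\text{ free}}\kappa_i(dZ_i)\ \ge\ \int\varphi\,d\Big(\bigotimes_i\nu_i\Big)-nc.$$

**Proof.** Define monotone operators acting on coordinate $i$ by
$$\Phi_i^0\psi=\log\int e^\psi d\kappa_i,\qquad \Phi_i^t\psi=\min_{\mu\in\mathcal M_{i,t}}\int\psi\,d\mu\quad(t\ge1).$$

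Fix $\zeta$ and consider $\Phi_1^{\xi_1}\cdots\Phi_n^{\xi_n}\varphi$. Replacing each minimum by the integral against the actual law of $Z_i$ can only increase this number. So can moving each $\Phi_i^0$ inside those integrals, by Jensen's inequality and the convexity of $\Phi_i^0$. Consecutive operators $\Phi_i^0$ then merge into one logarithm. Hence the left side of the lemma is at least $\mathbb E\,\Phi_1^{\xi_1}\cdots\Phi_n^{\xi_n}\varphi$.

For a bounded function $\psi$ of coordinate $i$, choose the minimizing $\mu_t$ and the corresponding $\varrho$. The inequality $\Phi_i^0\psi\ge\int\psi\,d\varrho-\mathrm{KL}(\varrho\|\kappa_i)$ gives
$$\sum_{t\ge0}q_t\Phi_i^t\psi\ge\int\psi\,d\nu_i-c.$$
Apply this with $i=1$ and $\psi=\Phi_2^{\xi_2}\cdots\Phi_n^{\xi_n}\varphi$, which does not depend on $\xi_1$. Then fix the first coordinate inside the resulting integral and repeat for $i=2,\dots,n$. ∎

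**Lemma A.2 (Repair).** *Let a finite-valued $\zeta$ label $n$ coordinates independently as free, perturbed or plain, with probabilities $r>0$, $\sigma$ and $1-r-\sigma$. Let $X\sim\bigotimes_iF_i$ be independent of $\zeta$. Obtain $\theta$ from $X$ by redrawing each perturbed coordinate independently from a law $(1+g_i(\cdot;\zeta))F_i$, where $|g_i|\le u\le1$.*

*For a measurable set $A$, let $b$ be the conditional probability that $\theta$ lies in $A$ after its free coordinates are redrawn from the $F_i$. If $M\ge1$ is an integer with $(2M+1)\sigma\le r$, then*
$$\Pr\{X\in A,\ b<e^{-4M(1+nu^2)}\}\le4/M.$$

**Proof.** Condition on $X=x$. At each non-free coordinate put $Z_i=(\theta_i,\dots,\theta_i)\in\mathbb R^M$. Define the following laws on $\mathbb R^M$:

- $\mu_*$ is the point mass at $(x_i,\dots,x_i)$;
- $\mu_j$, for $1\le j\le M$, redraws entry $j$ of that vector from $F_i$;
- $\mu_0[g]$ is the law of $(t,\dots,t)$ with $t\sim(1+g)F_i$.

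A plain coordinate has law $\mu_*$, and a perturbed one has law $\mu_0[g]$. In Lemma A.1 take
$$\nu_i=\{1-2(M+1)\sigma\}\mu_*+2\sigma\mu_0[0]+2\sigma\sum_{j=1}^M\mu_j.$$
The residual law $\varrho[g]$ satisfies
$$r\varrho[g]=\{r-(2M+1)\sigma\}\mu_*+\sigma\mu_0[-g]+2\sigma\sum_{j=1}^M\mu_j.$$
All weights are nonnegative. Set $\kappa_i=\varrho[0]$. By convexity, $r\,\mathrm{KL}(\varrho[g]\|\kappa_i)\le\sigma\int g^2dF_i\le u^2$.

Write $Z^1,\dots,Z^M\in\mathbb R^n$ for the $M$ vectors formed from the entries of the $Z_i$. When $X\sim\bigotimes F_i$ and $Z\sim\bigotimes\nu_i$ given $X$, the vectors $X,Z^1,\dots,Z^M$ are exchangeable. Under that law, the event
$$B=\{X\in A,\ Z^j\notin A\text{ for all }j\}$$
therefore has probability at most $1/(M+1)$.

Put $L=2M(1+nu^2)$ and $\varphi=-L\mathbf 1_B$. Let $\beta$ be the conditional probability that some $Z^j$ lies in $A$ when the free coordinates are drawn from the $\kappa_i$. The logarithm in Lemma A.1 is never positive. On $\{X\in A,\beta\le e^{-L}\}$ it is at most $\log 2-L\le-L/2$. Applying the lemma and averaging over $x$ gives
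$$\Pr\{X\in A,\ \beta\le e^{-L}\}\le\frac2L\Big(\frac L{M+1}+nu^2\Big)\le\frac3M.$$

Finally, condition on $\zeta$ and on the non-free coordinates of $X$ and $\theta$. After averaging over the free coordinates of $X$, each $Z^j$ has independent free coordinates with laws $F_i$. The conditional mean of $\beta$ is thus at most $Mb$. Markov's inequality gives
$$\Pr\{\beta>e^{-L},\ b<e^{-2L}\}\le Me^{-L}\le1/M.$$
Adding the two bounds proves the lemma. ∎

### A.2 Proof of Theorem 1

For assignments $D_1,\dots,D_\ell$, with $\ell\ge3$ and indices modulo $\ell$, define two kinds of sets:

- $E_a$ contains the units untreated under $D_a$ and $D_{a+1}$ and treated under all the others;
- $V_a$ contains the units untreated under $D_a$ only.

These $2\ell$ sets are disjoint. *Comparison $a$* means $w(\cdot,D_a,D_{a+1})$. Of the $2\ell$ sets, it can read only $E_{a-1}$, $E_a$ and $V_a$.

Take $\ell=3$ and let $v=1-\mathbb E\,p_w=\Pr\{w(Y,D,D')=1\}$. Given the assignments, draw the $\theta_i$ independently, from $(1+h_i^{D_a}/\pi)F_i$ if $i\in E_a$, and from $F_i$ if $i$ lies in none of the $E_a$.

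Given $(D_a,D_{a+1})$, each unit untreated under both lies in $E_a$ independently with probability $\pi$. On these units, $\theta$ therefore has exactly the alternative law for $D_a$. If $w$ is pairwise, each comparison is won with probability $v$. The three are never won together, so $3v\le2$.

For a general rule, let $b_a$ be the conditional probability that comparison $a$ is won after $\theta$ is redrawn from $F$ on $V_a$. Put $H=U(D_a)\setminus U(D_{a+1})$. Condition on $D_a$ and $D_{a+1}$, on $\theta$ over $U(D_a)\cap U(D_{a+1})$, and on $D_{a-1}$ outside $H$. The units of $H$ lie in $V_a$ independently with probability $\pi$, and otherwise in $E_{a-1}$.

Apply Lemma A.1 on $H$, with free set $V_a$, $\kappa_i=F_i$ and $\nu_i=(1+h_i^{D_a})F_i$. The residual density has the form
$$1+\frac1\pi\Big(h_i^{D_a}-\frac{1-\pi}{\pi}h_i^{d}\Big).$$
It is within $\tau/\pi^2\le1$ of one, so we may take $c=1$. With $\varphi=-L(1-w)$, averaging over the conditioning gives
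$$-L\Pr(b_a=0)\ge-L(1-v)-N.$$
Letting $L\to\infty$ shows that $\Pr(b_a>0)\ge v$.

If all three $b_a$ were positive, separate choices on $V_1,V_2,V_3$ would win all three comparisons, which is impossible. So again $3v\le2$. The power bound follows from $v\ge(1-\alpha)\Pr(p_w\le\alpha)$. ∎

### A.3 Proof of Theorem 2

Choose an integer $k$ with $2/k+e^{-(k-1)\varepsilon^2/2}\le\varepsilon/4$. Then set, in order,
$$\gamma=\frac{\varepsilon}{4k^{k+1}},\quad K=\Big\lceil\frac{2k}\gamma\Big\rceil,\quad\gamma_1=\frac\gamma{2K^k},\quad M=\Big\lceil\frac{8k}{\gamma_1}\Big\rceil,\quad\tau_0=\eta=\frac{\pi^k}{2M+1}.$$

**Step 1: A cycle under the alternative.** Draw $X\sim F$ and $D_1,\dots,D_k$ independently. For each $a$, obtain $Y^a$ from $X$ by redrawing each coordinate, independently with probability $\eta$, from $(1+h_i^{D_a}/\eta)F_i$. Each $(D_a,Y^a)$ has the alternative law on the imputable units. For $a\ne b$, draw an arrow $a\to b$ if $w(Y^a,D_a,D_b)=1$.

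Call $a$ *strong* if at most $(\alpha+\varepsilon/2)(k-1)$ of its possible outgoing arrows are missing. Given $(D_a,Y^a)$, the other assignments are independent draws from $P$. By Hoeffding's inequality, $a$ is strong with probability at least $\alpha+\varepsilon-e^{-(k-1)\varepsilon^2/2}$.

A loopless directed graph with minimum out-degree at least two contains a cycle of length at least three, because the end of a longest path has two out-neighbors on that path. So if there is no such cycle and strong vertices exist, one of them points to at most one other strong vertex. The number of strong vertices is then at most $2+(\alpha+\varepsilon/2)k$.

Comparing with the expected number of strong vertices, a cycle of length at least three exists with probability at least $\varepsilon/4$. There are at most $k^{k+1}$ possible cycles. By exchangeability, for some $3\le\ell\le k$,
$$\Pr\{Y^a\text{ wins comparison }a\text{ for all }a\in\mathbb Z/\ell\}\ge\gamma.$$
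Keep only $D_1,\dots,D_\ell$. Define $E_a$ and $V_a$ as in A.2, and put $S_a=E_a\cup V_a$ and $\rho=\pi^{\ell-2}$.

**Step 2: Moving the changes into disjoint sets.** Given $(D_a,D_{a+1})$, each unit of $U(D_a)$ lies in $S_a$ independently with probability $\rho$.

Give each unit of $S_a$ an independent vector of $K$ flags. A nonzero vector $f\in\{0,1\}^K$ has probability $\eta^{|f|}(1-\eta)^{K-|f|}/\rho$, and the zero vector has the remaining probability. This is possible because $K\eta\le\rho$. Units outside $S_a$ receive no flags for $a$. Obtain $X^{a,j}$ from $X$ by redrawing the units carrying flag $j$ from $(1+h_i^{D_a}/\eta)F_i$.

Given only $(X,D_a,D_{a+1})$, all flags on $U(D_a)$ are independent Bernoulli$(\eta)$ variables. Thus $Y^a,X^{a,1},\dots,X^{a,K}$, restricted to $U(D_a)$, are conditionally i.i.d. The probability that $Y^a$ wins comparison $a$ and none of the $K$ copies does is at most $1/(K+1)$.

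With probability at least $\gamma/2$, every $a$ therefore has a winning copy. The joint law is invariant under permuting the copies separately for each $a$. Hence
$$\Pr\{X^{a,1}\text{ wins comparison }a\text{ for all }a\}\ge\gamma_1.\tag{A.1}$$

Let $J_a\subseteq S_a$ be the set redrawn in $X^{a,1}$. Define a single vector $\theta$, equal to $X^{a,1}$ on each $J_a$ and to $X$ elsewhere. On $U(D_a)$, it can differ from $X^{a,1}$ only on $J_{a-1}\cap E_{a-1}$.

**Step 3: Repairing the overlap.** Fix $a$ and put $H=U(D_a)\setminus\{U(D_{a+1})\cup J_a\}$. Condition on $D_a$, $D_{a+1}$ and $J_a$. Condition also on all assignments and on $X^{a,1}$ outside $H$. Let $\zeta$ consist of the other assignments on $H$ and the set $J_{a-1}\cap H$.

On $H$ we have $X^{a,1}=X$, with independent coordinates of laws $F_i$, independent of $\zeta$. Call a unit of $H$ free if it lies in $V_a$, and perturbed if it lies in $J_{a-1}$. These labels are independent across units, with probabilities
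$$r=\frac{\rho-\eta}{1-\eta},\qquad\sigma=\frac{\eta(1-\pi)}{\pi(1-\eta)}.$$
The choice of $\eta$ gives $(2M+1)\sigma\le r$. The perturbations are $g_i=h_i^{D_{a-1}}/\eta$, and they are determined by $\zeta$.

Let $b_a$ be the conditional probability that $\theta$ wins comparison $a$ after it is redrawn from $F$ on $V_a\setminus J_a$. Put $L=4M(1+N\tau^2/\eta^2)$. Lemma A.2 gives
$$\Pr\{X^{a,1}\text{ wins comparison }a,\ b_a<e^{-L}\}\le4/M.$$
By (A.1), all the $b_a$ are at least $e^{-L}$ with probability at least $\gamma_1-4k/M\ge\gamma_1/2$.

Now perform all $\ell$ redraws independently and call the result $\theta^*$. Comparison $a$ reads no $V_b$ with $b\ne a$. So $\theta^*$ wins every comparison with probability
$$\mathbb E\prod_ab_a\ge(\gamma_1/2)e^{-kL}.$$

**Step 4: Making the population independent of the assignments.** Given the assignments, $\theta^*$ has independent coordinates. Their laws are $(1+h_i^{D_a}/\rho)F_i$ on $S_a$, and $F_i$ outside $\bigcup_aS_a$. The likelihood ratio of $(D_1,\dots,D_\ell,\theta^*)$ with respect to $P^\ell\otimes F$ thus has second moment at most $(1+\tau^2/\rho^2)^N\le e^{N\tau^2/\eta^2}$. By Cauchy–Schwarz,
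$$\int c_\ell(\theta)F(d\theta)\ge(\gamma_1/2)^2\exp\{-2kL-N\tau^2/\eta^2\}.$$
Some fixed $\theta$ attains this bound, which has the stated form. ∎

### A.4 Proof of Corollaries 1 and 2

**Corollary 1.** Attach an independent uniform label to each assignment, and award ties to the smaller label. The $p$-value of this rule is $p^{\rm rand}$. The proof of Theorem 2 applies unchanged, provided that we condition on the labels of $D_a$ and $D_{a+1}$ whenever we condition on those assignments. Let $\theta$ be the population it provides.

Almost surely, exactly one of any two draws beats the other. A tournament with a cycle has a cyclic triple. Hence three draws form a cyclic triple with probability $\chi\ge k^{-3}e^{-C(1+N\tau^2)}$.

A noncyclic triple has exactly one member that loses twice, and a cyclic triple has none. As in Kendall and Babington Smith (1940), it follows that
$$\mathbb E_\theta\, p^{\rm rand}=1/2,\qquad\mathbb E_\theta(p^{\rm rand})^2=(1-\chi)/3.$$
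For $\Gamma(t)=\Pr_\theta(p^{\rm rand}\le t)-t$, these identities give
$$\int_0^12t\,\Gamma(t)\,dt=\chi/3,\qquad\int_0^12(1-t)\,\Gamma(t)\,dt=-\chi/3.$$
Both weights are probability densities, which proves the claim. ∎

**Corollary 2.** Put $\delta=(\log R)/R$. Let $m_\delta(y,d)$ be the smallest $t\in\mathbb R\cup\{\infty\}$ with $\Pr\{T(y,d,D')\le t\}\ge\delta$. Then
$$\Pr\{T(y,d,D')<m_\delta(y,d)\}\le\delta.\tag{A.2}$$
Let $d$ beat $d'$ if $m_\delta(y,d)>T(y,d',d)$, and call the resulting $p$-value $p_\delta$.

The sampled minimum exceeds $m_\delta(Y,D)$ with probability at most $(1-\delta)^R\le1/R$. Hoeffding's inequality then gives, for $t>0$,
$$\Pr(\hat p_R\le\alpha)\le\Pr(p_\delta\le\alpha+t)+R^{-1}+e^{-2Rt^2}.\tag{A.3}$$

On a cycle of this rule, some $a$ must satisfy $T(\theta,D_{a+1},D_a)<m_\delta(\theta,D_{a+1})$. Otherwise $m_\delta$ would decrease strictly all the way around. By (A.2), $c_\ell(\theta)\le\ell\delta$ for $\ell\ge3$.

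Take the constants of Theorem 2 for $\varepsilon/3$. If $N\tau^2\le(\log R)/(2C)$ and $R$ is large, then $k\delta<e^{-C(1+N\tau^2)}$. For $\tau\le\tau_0$, the theorem therefore gives $\Pr(p_\delta\le\alpha+\varepsilon/3)\le\alpha+2\varepsilon/3$. Apply (A.3) with $t=\varepsilon/3$. ∎

### A.5 Proof of Proposition 1

Under Assumption 1, each summand below is $O(\tau)$ and depends only on the treatments in a closed neighborhood and on independent outcome noise. The sums therefore have dependency graphs of bounded degree and variance $O(N\tau^2)$. The same observation applies in A.6.

Let
$$\Psi(y,d,d')=\sum_i(1-d_i)(1-d_i')\{h_i(y_i;d)-h_i(y_i;d')\}.$$
Under the alternative, $\Psi(Y,D,D')$ has mean $(1-\pi)^2\mathcal I$.

(a) Use the statistic $T=\mathbf 1\{\Psi>(1-\pi)^2\mathcal I/2\}$. Since $\Psi$ is antisymmetric in $(d,d')$, the PIRT rule is $w=T$. Chebyshev's inequality gives the bound on $\mathbb E\,p_w$. For fixed $\theta$, the variable $\Psi(\theta,D,D')$ has mean zero and bounded differences $O(\tau)$. A single win therefore has probability at most $e^{-cN\tau^2}$.

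(b) Let $d$ beat $d'$ if $\Psi>2\tau\,\#\{i:d_i+d_i'>0\}$. A win implies $\sum_ih_i(\theta_i;d)>\sum_ih_i(\theta_i;d')$, so the rule is acyclic. With probability tending to one, the threshold is at most $4\pi\tau N$. Meanwhile $\Psi\ge c_0(1-\pi)^2N\tau^2-O_p(\sqrt N)$, so the probability of a win tends to one. ∎

### A.6 Proof of Theorem 3

The hypotheses give $N\tau^2\asymp\log R$ and $N\tau^{8/3}\to0$.

**Part (a).** Put $g=(1-\pi)^2(1+\pi)\mathcal I=2\pi\Lambda$ and $Q=(1-\pi)\sum_i(1-D_i)h_i(Y_i;D)$. Then
$$\mathbb EQ=(1-\pi)^2\mathcal I,\qquad\mathbb E\,T^*(Y,D',D)=-\pi(1-\pi)^2\mathcal I=\mathbb EQ-g.$$
Both variables have variance $O(g)$. Next, let
$$W=T^*(Y,D,D')-Q=\sum_i(1-D_i)\{(\pi-D_i')h_i(Y_i;D)-\pi(1-D_i')h_i(Y_i;D')\}.$$
This sum has mean zero. Given $(D,D')$, its terms are independent with means $O(\tau^2)$, so covariances contribute $O(N\tau^4)$. Within each term, the cross product has mean zero because $\mathbb E\,h_i(y;D')=0$. Hence
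$$\operatorname{Var}W=(1-\pi)\{\pi(1-\pi)+\pi^2(1-\pi)\}\mathcal I+O(N\tau^3)=\pi g+o(1).$$

The cumulant bound now gives $\log\mathbb Ee^{tW}=t^2\pi g/2+o(1)$ for each fixed $t$. Choose $s\in(0,1)$ with $s^2\lambda>1$ and take $t=-s/\pi$. Then
$$\Pr(W\le-sg)\le e^{-s^2\Lambda+o(1)}=o(1/R).$$
By a union bound and Chebyshev's inequality for $Q$, with probability tending to one,
$$\min_{r\le R}T^*(Y,D,D_r)\ge\mathbb EQ-(1+s)g/2.$$
Each $T^*(Y,D_r,D)$ reaches the right side with probability $O(1/g)$. Thus $\mathbb E\,\hat p_R\to0$.

**Part (b).** Let $m=m_\delta$ be as in A.4. Put $\eta=\tau^{2/3}$ and $\bar h_i^d=(1-d_i)h_i^d$. Draw $X\sim F$, $D$ and $D'$ independently.

- Obtain $Y$ by redrawing each coordinate of $X$, with probability $\eta$, from $(1+\bar h_i^D/\eta)F_i$.
- Obtain $Y'$ independently in the same way, using $(1+h_i^{D'}/\eta)F_i$.

Restricted to their untreated units, $(D,Y)$ and $(D',Y')$ have the alternative law and are i.i.d. given $X$. I claim that
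$$\Pr\{T(Y,D',D)<m(Y',D')\}\to0.\tag{A.4}$$

The claim suffices. The variable $q=\Pr\{m(Y',D')\ge m(Y,D)\mid X,D,Y\}$ satisfies $\Pr(q\le t)\le t$, by the conditional i.i.d. property. By (A.4), $p_\delta\ge q-o_p(1)$. Now (A.3), with $t$ arbitrarily small, gives part (b).

The proof of (A.4) uses the following second-moment bound. Suppose that, given $D$, independent coordinates have likelihood ratios $1+u_i^D$ with respect to a fixed product law. Then the mixture over $D$ satisfies
$$1+\chi^2\le\mathbb E\exp\sum_i\langle u_i^D,u_i^{\tilde D}\rangle,\tag{A.5}$$
where $\tilde D$ is an independent copy of $D$ and the inner products are in $L^2$ of the reference law.

*Step 1: The law of $Y'$ given $Y$.* Apply (A.5) to $(X,Y)$ together with the redraw indicators, taking as reference the law with $\bar h=0$. The sum in the exponent is $\eta^{-1}\sum_i\langle\bar h_i^D,\bar h_i^{\tilde D}\rangle$. It has mean zero and bounded differences $O(\tau^2/\eta)$. Hence $\chi^2\le e^{O(N\tau^{8/3})}-1\to0$.

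Under the reference law, $(X,Y)$ is an exchangeable pair. So $(Y,D',Y')$ is within $o(1)$ in total variation of the following law $\mathcal L$. The vectors $Y\sim F$ and $D'\sim P$ are independent, and $Y'$ redraws each coordinate of $Y$, with probability $\eta_2=2\eta-\eta^2$, from $(1+h_i^{D'}/\eta_2)F_i$.

Fix $\gamma\in(0,1)$. Let $z(Y,D')$ be the conditional $(1-\gamma)$-quantile of $m(Y',D')$ under $\mathcal L$. Then
$$\Pr\{m(Y',D')>z(Y,D')\}\le\gamma+o(1).$$

*Step 2: Copies that change only treated units.* Fix an integer $K$. As in Step 2 of A.3, place $K$ flags only on units treated under $D$, so that marginally the flags are independent Bernoulli$(\eta_2)$ variables. This is possible once $K\eta_2\le\pi$. Obtain $Y^j$ from $Y$ by redrawing the units carrying flag $j$ from $(1+h_i^{D'}/\eta_2)F_i$. Pairwise imputability gives
$$T(Y^j,D',D)=T(Y,D',D).$$

Apply (A.5) to $Y$ conditionally on the flags, with reference law $F$, and average over the flags. Now $D$ and $\tilde D$ are i.i.d. given the flags. The pairs $(D_i,\tilde D_i)$ are independent across units, and each is within $O(\eta)$ in total variation of a pair of independent treatments. Thus $\sum_i\langle\bar h_i^D,\bar h_i^{\tilde D}\rangle$ has mean $O(N\tau^2\eta)=o(1)$ and bounded differences $O(\tau^2)$.

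Up to $o(1)$ in total variation, $Y$ therefore has law $F$ and is independent of the flags. In that case $Y^1,\dots,Y^K$ are independent draws from the conditional law in $\mathcal L$. Consequently,
$$\Pr\{\max_jm(Y^j,D')<z(Y,D')\}\le(1-\gamma)^K+o(1).$$

*Step 3: The information in one copy.* Given $(D,D')$, the coordinates of $Y^j$ are independent with laws $(1+a_i)F_i$. Here $a_i=h_i^D$ if $D_i=0$, and $a_i=h_i^{D'}/\pi$ if $D_i=1$.

On $U(D')$, compare this with the reference laws $(1+h_i^{D'})F_i$. Under the reference, $D$ is independent of $D'$ and these outcomes. By (A.2), the event
$$B_j=\{T(Y^j,D',D)<m(Y^j,D')\}$$
has reference probability at most $\delta$.

Under the actual law, the log likelihood ratio has variance $O(N\tau^2)$ and mean
$$\frac12\sum_i\mathbb E\Big[(1-D_i')\int(a_i-h_i^{D'})^2dF_i\Big]+O(N\tau^3)=\frac{1-\pi}2\Big\{2(1-\pi)+\frac{(1-\pi)^2}\pi\Big\}\mathcal I+o(1)=\Lambda+o(1).$$
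Choose $\lambda<\lambda'<1$. By Chebyshev's inequality, the likelihood ratio exceeds $R^{\lambda'}$ with probability $o(1)$. Hence $\Pr(B_j)\le R^{\lambda'}\delta+o(1)\to0$.

Outside the exceptional events of the three steps, some $j$ satisfies
$$m(Y',D')\le z(Y,D')\le m(Y^j,D')\le T(Y^j,D',D)=T(Y,D',D).$$
The probability in (A.4) is therefore at most $\gamma+(1-\gamma)^K+o(1)$. Letting $N\to\infty$, then $K\to\infty$, and then $\gamma\to0$ proves (A.4). ∎
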